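\documentclass[aps,amsmath,amssymb,onecolumn]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{How small can the discrete spectrum of a dense partially random graph be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectrum of a dense partially random graph built on a ring consists of a semicircle and of order $\sqrt N$ further eigenvalues. We ask whether another substrate can have fewer. The $N$ vertices are placed independently and uniformly on a homogeneous space of a compact connected Lie group. They are joined at random with one of two distinct probabilities, according to a fixed, nontrivial, invariant neighbour relation. We count the eigenvalues that exceed the radius of the semicircle by a fixed factor. For every such substrate their number is, along a sequence of sizes, asymptotically at least that of the ring whose neighbourhoods are half circles. If nearby points are always neighbours, the number is $O(\sqrt N)$ only for rings, and only the half ring attains the smallest constant. Two examples show that the bound need not hold for all sizes, and that it can fail when the vertices are not uniformly distributed.
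\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Most networks combine some geometric order with some randomness, and the spectrum of the adjacency matrix helps to tell the two apart. In a dense, completely random graph, all the eigenvalues but one lie asymptotically in the support of a semicircle~\cite{FK}. Order shows up as additional eigenvalues outside it, and their number measures how much of the geometry is visible through the noise.

Risau-Gusman~\cite{RG} studied a dense version of the small world graphs of Watts and Strogatz~\cite{WS}. In these {\it dense partially random graphs} (DPRGs), a {\it substrate} determines which vertices are neighbours. Neighbours are joined with probability $p_1$ and other pairs with probability $p_2$. For a ring of $N$ vertices he found a semicircle and a {\it discrete part} with of order $\sqrt N$ eigenvalues. He contrasted this with noisy block matrices, whose discrete part stays finite~\cite{bolla}, and expressed the hope that other substrates would behave much like his lattices.

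Later work describes the discrete part of a given model in great detail. There are limit theorems for kernels of finite rank~\cite{CCH}, and for leading eigenvalues and eigenvectors of general kernels~\cite{CH,TC}. Huang~\cite{huang} located the outliers of a Wigner matrix under perturbations of rank $o(N)$. These results take the spectrum of the substrate as an input. They do not say which spectra a neighbour relation can have.

That is a question about Fourier transforms of indicator functions. On a connected group such a transform cannot be summable, since the function would then be continuous. This is the simplest case of the idempotent theorems of Cohen~\cite{cohen} and Host~\cite{host}. It suggests the exponent $1/2$, but it is not enough to exclude a discrete part of size $o(\sqrt N)$. Related lower bounds are known for finite sets of integers~\cite{MPS,konyagin}, for subsets of $\ZZ/p\ZZ$~\cite{GK}, and for domains with $C^1$ boundary~\cite{lebedev}.

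In this article we show that the order found in Ref.~\cite{RG} cannot be lowered on any homogeneous space of a compact connected Lie group, and we find the best constant. No regularity of the neighbourhoods is assumed, and the bound holds along a sequence of sizes. We also show that, when nearby points are neighbours, the order $\sqrt N$ {\it characterizes} the ring. The main step is an exact classification theorem, valid for nonabelian groups as well, in which the summability required by the idempotent theorem is relaxed to eigenvalues that decay like $1/n$.

Section~\ref{sec:model} contains the definitions and the main theorem. Section~\ref{sec:substrate} deals with the spectrum of the substrate, and Section~\ref{sec:graph} transfers the results to the random graph. Section~\ref{sec:examples} gives two examples that delimit the theorem, and Section~\ref{sec:conclu} collects the conclusions. An estimate for conjugate functions is proved in the Appendix.

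\section{The model}
\label{sec:model}

A {\it substrate} is a compact connected Lie group $G$ together with a measurable set $S=S^{-1}\subset G$ of normalized Haar measure $\gamma=|S|\in(0,1)$. Two points $g,h$ are neighbours if $g^{-1}h\in S$. An invariant symmetric relation on a homogeneous space $G/K$ lifts to a relation of this form. The definition therefore covers tori, spheres, projective spaces and rotation groups, with neighbourhoods of any invariant shape. We call the substrate {\it local} if $S$ contains an open set around the identity.

A general space carries no lattice, so the vertices $g_1,\dots,g_N$ are drawn independently from the Haar measure. Given these points, the edges are independent, with probability $p_1$ between neighbours and $p_2$ otherwise. There are no loops. The substrate and the two probabilities do not depend on $N$, and we always assume that
\begin{equation}
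\Delta=p_1-p_2\neq0,\qquad v=\gamma p_1(1-p_1)+(1-\gamma)p_2(1-p_2)>0 .
\end{equation}
The radius of the semicircle, called $\sigma$ in Ref.~\cite{RG}, equals $2\sqrt{Nv}$. We fix $\omega>1$ and measure the discrete part of the adjacency matrix $A$ by
\begin{equation}
D_N=\#\left\{i:\ |\lambda_i(A)|>(\omega+\omega^{-1})\sqrt{Nv}\right\}.
\end{equation}

Let $\TT=\mathbb R/\ZZ$ and $e(t)=e^{2\pi i t}$. The substrate is a {\it ring} if, up to a null set, $S=\chi^{-1}(\Omega)$, where $\chi$ is a continuous homomorphism of $G$ onto $\TT$ and $\Omega$ is a finite union of arcs. The graph then depends only on the points $\chi(g_i)$, which are uniform on a circle. If $\Omega$ can be taken to be one arc of length $1/2$, we speak of a {\it half ring}. For a ring, let $\alpha_1,\dots,\alpha_{2L}$ be the points where $1_\Omega$ jumps, in cyclic order, and put
\begin{equation}
a(j)=\sum_{l=1}^{2L}(-1)^{l-1}e(-j\alpha_l),\qquad
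m=\lim_{n\to\infty}\frac1n\sum_{j=1}^n|a(j)| .
\label{eq.m}
\end{equation}
The limit exists because $|a(j)|$ is almost periodic.

\begin{theorem}
\label{th.main}
Let $\kappa=|p_1-p_2|/(\pi\omega\sqrt v)$.

(a) For every substrate and every $\varepsilon>0$, there is a sequence of sizes along which $D_N\geq(\kappa-\varepsilon)\sqrt N$ with probability tending to one.

(b) For a ring, $D_N/\sqrt N\to m\kappa$ in probability. Here $m\geq1$, with equality exactly for half rings.

(c) For a local substrate that is not a ring, $D_N/\sqrt N\to\infty$ in probability along a sequence of sizes.
\end{theorem}

\section{Spectrum of the substrate}
\label{sec:substrate}

For $u\in L^2(G)$ let $T[u]$ be the operator on $L^2(G)$ with kernel $u(g^{-1}h)$. These are exactly the Hilbert--Schmidt operators that commute with left translations. For an operator, $\|\cdot\|_p$ is the $\ell^p$ norm of the singular values, and $\|\cdot\|$ is the operator norm. We use the Plancherel identity and Kunze's form of the Hausdorff--Young inequality~\cite{kunze}:
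\begin{equation}
\|u\|_2=\|T[u]\|_2,\qquad \|u\|_q\leq\|T[u]\|_p\quad\left(1\leq p\leq2,\ \tfrac1p+\tfrac1q=1\right).
\label{eq.HY}
\end{equation}

Write $f=1_S$ and $T=T[f]$. The operator $T$ is self-adjoint and has norm $\gamma$. Let $\nu(y)$ be the number of its eigenvalues of modulus larger than $y$, counted with multiplicity. If only these eigenvalues are kept, the resulting operator still commutes with left translations. It is therefore $T[P_y]$ for some function $P_y$, and
\begin{equation}
\|T[P_y]\|_1=y\nu(y)+\int_y^1\nu(t)\,dt,\qquad
\|f-P_y\|_2^2\leq\int_0^y2t\,\nu(t)\,dt .
\label{eq.trunc}
\end{equation}

\subsection{Rings}

\begin{proposition}
\label{pr.ring}
For a ring, $y\nu(y)\to m/\pi$ as $y\to0$. Moreover $m\geq1$, with equality exactly for half rings.
\end{proposition}

\begin{proof}
The nonzero eigenvalues of $T$ are the nonzero Fourier coefficients of $1_\Omega$. For $j\neq0$ the $j$th coefficient has modulus $|a(j)|/(2\pi|j|)$. By the Kronecker--Weyl theorem, the points $(j\alpha_l)_l$ are equidistributed in a closed subgroup of $\TT^{2L}$. Hence the pairs $(yj,|a(j)|)$ with $j\geq1$, each given weight $y$, converge vaguely to the product of the Lebesgue measure and a compactly supported law of mean $m$. The region $\{(t,s):0<2\pi t<s\}$ has measure $m/(2\pi)$ and a null boundary. Negative $j$ contribute the same amount, which gives the limit.

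The sequence $z(j)=e(j\alpha_1)a(j)$ has mean $1$, so $m\geq1$. Suppose that $m=1$. Then $|z|-\operatorname{Re}z$ is nonnegative, almost periodic and of mean zero, so it vanishes and $z\geq0$. The mean of $z(j)e(jt)$ is therefore a positive definite function of $t\in\TT$. It equals $1$ at $0$, equals $\pm1$ at the points $\alpha_l-\alpha_1$, and vanishes elsewhere. The points where a positive definite function has maximal modulus form a subgroup. Thus the $\alpha_l$ are equally spaced, and $\Omega$ is the preimage of a half circle under $t\mapsto Lt$. Conversely, for a half circle $|a(j)|$ alternates between $2$ and $0$, so that $m=1$.
\end{proof}

\subsection{A lower bound for all substrates}

Given a circle subgroup $c:\TT\to G$, define the conjugate function along it by
\begin{equation}
\tilde u(g)=\mathrm{p.v.}\int_\TT u\big(g\,c(-t)\big)\cot(\pi t)\,dt .
\end{equation}
The operator $T[\tilde u]$ is $T[u]$ multiplied by an operator that acts as $0$ or $\pm i$ on each weight space of the right translations by $c$. Consequently
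\begin{equation}
\|\tilde u\|_q\leq\|T[\tilde u]\|_p\leq\|T[u]\|_p .
\label{eq.conj}
\end{equation}
The following lemma is proved in the Appendix. It is a local form of the theorem of Stein and Weiss~\cite{SW} on the conjugate of an indicator function.

\begin{lemma}
\label{le.tail}
Suppose that $f$ is not almost everywhere constant on a connected open set $U\subset G$. Then there are a circle subgroup and a constant $c_0>0$ such that
$|\{g\in U:|\tilde f(g)|>\lambda\}|\geq c_0e^{-\pi\lambda}$ for all large $\lambda$.
\end{lemma}

\begin{proposition}
\label{pr.lower}
For every substrate, $\limsup_{y\to0}y\nu(y)\geq1/\pi$.
\end{proposition}

\begin{proof}
Take the circle given by Lemma~\ref{le.tail} for $U=G$, and suppose that $\nu(y)\leq b/y$ for small $y$. By Eqs.~(\ref{eq.trunc}) and (\ref{eq.conj}),
\[
\|\tilde P_y\|_\infty\leq b\log(1/y)+C,\qquad \|\tilde f-\tilde P_y\|_2^2\leq2by .
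\]
So $|\tilde f|$ exceeds $b\log(1/y)+C+1$ on a set of measure at most $2by$. By the lemma this measure is at least a constant times $y^{\pi b}$. Letting $y\to0$ gives $\pi b\geq1$.
\end{proof}

We also need a version of this bound near a single point. Let $E$ be the {\it essential boundary} of $S$, consisting of the points near which $f$ is not almost everywhere constant. It is a closed set, and $E\neq G$ for a local substrate. We claim that if $x\in E$ and $\varphi$ is a smooth real function with $\varphi(x)=1$, then
\begin{equation}
\liminf_{p\downarrow1}\,(p-1)\|T[\varphi f]\|_p\geq\frac1{10}.
\label{eq.local}
\end{equation}
To see this, apply Lemma~\ref{le.tail} to a ball around $x$ on which $\varphi\geq0.9$, and take $\lambda=q/\pi$. For large $q$ this gives
\[
\|\varphi\tilde f\|_q\geq0.9\,c_0^{1/q}\,\frac{q}{\pi e}.
\]
The function $\widetilde{\varphi f}-\varphi\tilde f$ is bounded, because the increment of $\varphi$ cancels the pole of the cotangent. Since $(p-1)q=p$ and $0.9/(\pi e)>1/10$, Eq.~(\ref{eq.local}) follows from Eq.~(\ref{eq.conj}).

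\subsection{The boundary of the neighbourhood}

In this subsection and the next, the substrate is local and satisfies
\begin{equation}
(p-1)\|T\|_p\leq C\quad\text{along a sequence }p\downarrow1,
\label{eq.hyp}
\end{equation}
for some $C\geq1$. This holds whenever $\nu(y)=O(1/y)$, because $\|T\|_p^p=\int_0^1py^{p-1}\nu(y)\,dy$.

The constant in Eq.~(\ref{eq.local}) depends neither on $x$ nor on $\varphi$. This allows us to detect $E$ by a single matrix coefficient.

\begin{lemma}
\label{le.gap}
There are a unitary representation $\rho$ of $G$, not necessarily continuous, and vectors $\xi,\eta$ such that $\Phi(x)=\langle\rho(x)\xi,\eta\rangle$ satisfies $\Phi\geq1$ on $E$ and $\Phi=0$ off $E$.
\end{lemma}

\begin{proof}
Fix a bi-invariant metric on $G$, and let $L_x$ denote left translation on $L^2(G)$. Take a smooth real conjugation invariant function $\beta$ with $\|\beta\|_2=1$, supported within distance $r$ of the identity. The function $\varphi(g)=\langle L_g\beta,\beta\rangle$ is smooth and conjugation invariant. Its translate $\varphi_x(s)=\varphi(xs^{-1})$ equals $1$ at $x$ and is supported within distance $2r$ of $x$.

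Define an isometry $V:L^2(G)\to L^2(G)\otimes L^2(G)$ by $(V\psi)(g)=\psi(g)L_{g^{-1}}\beta$. The operator $V^*(T\otimes L_x)V$ has kernel $f(g^{-1}h)\varphi(gxh^{-1})$. Since $\varphi(gxh^{-1})=\varphi_x(g^{-1}h)$, we get
\begin{equation}
V^*(T\otimes L_x)V=T[\varphi_xf].
\end{equation}
Fix $p<2$ in the sequence of Eq.~(\ref{eq.hyp}), and put $b=(p-1)V^*(|T|\otimes1)V$. The map $X\mapsto V^*(X\otimes1)V$ is completely positive and unital. It also preserves the trace, as one checks on operators of rank one. It is therefore a contraction for $\|\cdot\|_p$, and $\|b\|_p\leq C$.

By polar decomposition, $(p-1)^{1/2}(|T|^{1/2}\otimes1)V=Ob^{1/2}$ for a partial isometry $O$. Hence
\begin{equation}
(p-1)T[\varphi_xf]=b^{1/2}\Gamma_xb^{1/2},\qquad
\Gamma_x=O^*(\sgn T\otimes L_x)O,\qquad\|\Gamma_x\|\leq1 .
\end{equation}
Now define
\begin{equation}
\Phi_{r,p}(x)=\|b^{p/4}\Gamma_xb^{p/4}\|_2^2
=\Tr\left[X(1\otimes L_x)X'(1\otimes L_x)^*\right],
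\end{equation}
where $X=Ob^{p/2}O^*$ and $X'=(\sgn T\otimes1)X(\sgn T\otimes1)$. This is a coefficient of the representation of $G$ by conjugation on Hilbert--Schmidt operators. Its two vectors have norm at most $(\Tr b^p)^{1/2}\leq C$.

Write $\ell=(p-1)\|T[\varphi_xf]\|_p$. We apply H\"older's inequality to the two identities
\begin{align*}
b^{1/2}\Gamma_xb^{1/2}&=b^{(2-p)/4}\,(b^{p/4}\Gamma_xb^{p/4})\,b^{(2-p)/4},\\
\Phi_{r,p}(x)&=\Tr\left[b^{(p-1)/2}(b^{1/2}\Gamma_xb^{1/2})\,b^{(p-1)/2}\,\Gamma_x^*\right].
\end{align*}
They give $\ell^2\leq\|b\|_p^{2-p}\Phi_{r,p}(x)$ and $\Phi_{r,p}(x)\leq\|b\|_p^{p-1}\ell$, so that
\begin{equation}
\ell^2/C\leq\Phi_{r,p}(x)\leq C\ell .
\label{eq.sandwich}
\end{equation}

The coefficients of unitary representations of a discrete group, with vectors of norm at most $C$, form a compact set for pointwise convergence. (They form a ball in the dual of the group $C^*$-algebra~\cite{eymard}.) Take a cluster point of $\Phi_{r,p}$ as $p\downarrow1$, and then a cluster point $\Phi$ of these as $r\to0$. By Eqs.~(\ref{eq.local}) and (\ref{eq.sandwich}), $\Phi\geq1/(100C)$ on $E$.

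If $x\notin E$ and $r$ is small, $\varphi_xf$ coincides almost everywhere with $0$ or with $\varphi_x$. The operator $T[\varphi_x]$ has a smooth kernel and so is of trace class. Hence $\ell\to0$ as $p\downarrow1$, and $\Phi(x)=0$. It remains to multiply $\Phi$ by $100C$.
\end{proof}

Call a subset of $G$ {\it thin} if it is covered by finitely many cosets of proper closed subgroups. The family of thin sets is closed under finite unions, inversion, and translation on either side.

The next proof selects a weak limit of least norm. This device comes from the proof of the idempotent theorem by Ito and Amemiya~\cite{IA}, and we use it in Hilbert space, in the spirit of Host~\cite{host}. On abelian groups, transforms with a gap like that of $\Phi$ were studied by Host and Parreau~\cite{HP}.

\begin{lemma}
\label{le.thin}
The set $E$ is thin.
\end{lemma}

\begin{proof}
After projecting $\xi$ onto the closed span of $\rho(G)\eta$, we may assume that $\eta$ is cyclic. Suppose that $E$ is not thin. Then
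\[
\mathcal K=\bigcap_{\Lambda\text{ thin}}\text{weak closure of }\{\rho(x)\xi:x\in E\setminus\Lambda\}
\]
is nonempty and weakly compact. Choose $\zeta\in\mathcal K$ of least norm, and put
\[
\Psi(y)=\langle\rho(y)\zeta,\eta\rangle,\qquad Y=\{y\in G:\Psi(y)\neq0\}.
\]
Along any net of points $x\in E$ with $\rho(x)\xi\to\zeta$ weakly, we have $\Phi(yx)\to\Psi(y)$. It follows that $\Psi\geq1$ on $Y$, and that $Y$ contains the identity, so $\zeta\neq0$. It also follows that
\begin{equation}
\text{for each }y\in Y,\text{ eventually }yx\in E .
\label{eq.event}
\end{equation}
For any thin $\Lambda$ the net can be chosen outside $y^{-1}\Lambda$. Therefore $\rho(y)\zeta\in\mathcal K$ for all $y\in Y$.

By minimality, every vector in the weak closure of $\rho(Y)\zeta$ has norm exactly $\|\zeta\|$. The weak and norm topologies agree on a sphere, so this closure is compact in norm. We can thus split $Y$ into finitely many classes within which $\|\rho(y)\zeta-\rho(y')\zeta\|<1/\|\eta\|$. For $y,y'$ in one class and any $z\in G$ we have $|\Psi(zy)-\Psi(zy')|<1$. Hence $zy\in Y$ if and only if $zy'\in Y$. In other words, $y^{-1}y'$ belongs to the subgroup $H=\{h:Yh=Y\}$. So $Y$ is a finite union of cosets of $H$, and it contains $H$.

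Pass to a subnet along which $x$ converges in $G$, say to $x_0$. Since $E$ is closed, Eq.~(\ref{eq.event}) gives $\overline Hx_0\subset E$. As $E\neq G$, the closed subgroup $\overline H$ is proper. Thus $Y$ is thin.

Finally, choose a finite sum $\xi'=\sum_ic_i\rho(z_i)\eta$ with $\|\xi-\xi'\|\leq\|\zeta\|/2$. The product $\langle\zeta,\rho(x)\xi'\rangle$ is a linear combination of the numbers $\Psi(z_i^{-1}x^{-1})$, so it vanishes for $x$ outside a thin set. For such $x$ we get $|\langle\zeta,\rho(x)\xi\rangle|\leq\|\zeta\|^2/2$. But $\zeta$ lies in the weak closure of these vectors $\rho(x)\xi$. This gives $\|\zeta\|^2\leq\|\zeta\|^2/2$, a contradiction.
\end{proof}

\subsection{Reduction to a ring}

By Lemma~\ref{le.thin}, $E$ is covered by finitely many cosets of connected closed subgroups of positive codimension. Those of codimension at least two do not disconnect any connected open set. Hence $f$ is almost everywhere constant on each component of the complement of the cosets of codimension one.

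If $H$ has codimension one, then $G/H$ is a circle with an invariant metric, and the connected group $G$ acts on it by rotations. So $H$ contains the commutator subgroup $G'$. This subgroup is closed and connected, and $G/G'$ is a torus $\TT^d$. After a change on a null set, $f$ is therefore a function on $\TT^d$, and $d\geq1$ because $f$ is not constant. It is locally constant outside finitely many distinct {\it walls} $\{k\cdot x=\alpha\}$, with $k\in\ZZ^d$ primitive. The nonzero eigenvalues of $T$ are its nonzero Fourier coefficients.

\begin{lemma}
\label{le.jump}
The jump of $f$ across each wall is constant along the wall.
\end{lemma}

\begin{proof}
After an automorphism of the torus, write $x=(t,x')$ so that the given wall and those parallel to it are $t=\alpha_l$. The jump $J_l(x')\in\{0,\pm1\}$ across $t=\alpha_l$ is defined for almost every $x'\in\TT^{d-1}$.

For $k'\in\ZZ^{d-1}$ consider the function $t\mapsto\int f(t,x')e(-k'\cdot x')\,dx'$. It jumps by $\hat J_l(k')$ at $\alpha_l$. Between these points it is Lipschitz, because the segment $[t,t']\times\{x'\}$ meets another wall only for a set of $x'$ of measure $O(|t-t'|)$. Integration by parts and the Riemann--Lebesgue lemma give
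\begin{equation}
2\pi ij\,\hat f(j,k')=\sum_l\hat J_l(k')e(-j\alpha_l)+o(1)\qquad(j\to\infty).
\end{equation}
For each $l$, the mean over $j$ of the modulus of this sum is at least $|\hat J_l(k')|$. By partial summation,
\[
\lim_{p\downarrow1}\,(p-1)\sum_{j\geq1}|\hat f(j,k')|^p\geq\frac{|\hat J_l(k')|}{2\pi}.
\]
Sum this over any finite set of $k'$, and use Eq.~(\ref{eq.hyp}) together with $(p-1)^{p-1}\to1$. The result is $\sum_{k'}|\hat J_l(k')|\leq2\pi C$. Hence $J_l$ agrees almost everywhere with a continuous function. That function has integer values on a connected torus, so it is constant.
\end{proof}

Erase the walls with zero jump. Intersections of walls have codimension two, so $f$ is still constant on each cell. The remaining walls have jumps $\pm1$, and their union is the essential boundary. This union is symmetric under $x\mapsto-x$ and, by locality, it misses the origin.

We claim that these walls are all parallel. Suppose they are not. Choose $u,w\in\ZZ^d$ such that $(k\cdot u)(k'\cdot w)\neq(k\cdot w)(k'\cdot u)$ for every pair of nonparallel normals $k,k'$. In the plane $(s,t)\mapsto su+tw$ the walls appear as a $\ZZ^2$-periodic arrangement of lines, and different walls give different lines. The cells are bounded convex polygons.

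If exactly two lines crossed at a point, $f$ would take three values around it. So every vertex lies on at least three lines and carries at least six corners. Modulo $\ZZ^2$, let there be $n_0$ vertices, and let the cells have $n_1,\dots,n_F$ corners. Counting angles and corners gives
\begin{equation}
2\pi n_0=\pi\sum_{i=1}^F(n_i-2),\qquad\sum_{i=1}^Fn_i\geq6n_0 .
\end{equation}
It follows that $\sum_{i=1}^Fn_i\leq3F$, so every cell is a triangle. But the cell that contains the origin is centrally symmetric, and no triangle is. This proves the claim.

Thus $f$ is a step function of a single variable $k\cdot x$, and we have obtained the following classification.

\begin{theorem}
\label{th.class}
A local substrate with $\liminf_{p\downarrow1}(p-1)\|T\|_p<\infty$ is a ring. In particular, a local substrate satisfies $\nu(y)=O(1/y)$ if and only if it is a ring.
\end{theorem}

Symmetry is needed in the last step. With $\{\cdot\}$ denoting the fractional part, $\{x_1\}+\{x_2\}-\{x_1+x_2\}$ is the indicator of a triangle in $\TT^2$. Only $O(1/y)$ of its Fourier coefficients exceed $y$ in modulus.

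\section{Spectrum of the graph}
\label{sec:graph}

For a real symmetric matrix $X$, let $n(X;t)$ be the number of eigenvalues of modulus larger than $t$. We use the standard facts
\begin{equation}
n(X+X';t+t')\leq n(X;t)+n(X';t'),\qquad n(X;t)\leq\|X\|_2^2/t^2 .
\label{eq.weyl}
\end{equation}
We also use Ostrowski's theorem: if $U^\top U$ has its spectrum in $[a,b]\subset(0,\infty)$, then the nonzero eigenvalues of $UXU^\top$ are those of $X$ multiplied by factors in $[a,b]$. ``With high probability'' means with probability tending to one, and $O_P$, $o_P$ denote orders in probability.

\subsection{The noise}
\label{sec:noise}

The probabilistic input is the isotropic semicircle law of Bloemendal {\it et al.} (Ref.~\cite{BEKYY}, Theorem 2.15 and Eq.~(2.33)), in the following form. Let $Z$ be symmetric, with independent centred entries on and above the diagonal. Suppose that the variances lie between two positive constants times $1/N$ and sum to $1$ in each row, and that each moment of $\sqrt NZ_{ij}$ is uniformly bounded. Then $\|Z\|\leq2+o(1)$ with high probability. Moreover, for fixed $w>1$ and deterministic unit vectors $a,b$,
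\begin{equation}
\left|\langle a,(w+w^{-1}-Z)^{-1}b\rangle-w^{-1}\langle a,b\rangle\right|\leq N^{-2/5},
\label{eq.iso}
\end{equation}
except with a probability smaller than any power of $N$.

Let $B$ be the expectation of $A$ given the positions, and let $W=A-B$. Let $v_i$ be the average of the conditional variances in row $i$ of $W$, and $\bar v$ the average of the $v_i$. Hoeffding's inequality gives $\max_i|v_i-v|=o_P(1)$.

To make the row sums exactly equal, fix $\varepsilon>0$. Take a centred symmetric Gaussian matrix $W'$, conditionally independent of $W$, whose entries are independent up to symmetry and have variances $\varepsilon+v+\bar v-v_i-v_j$. With high probability these lie in $[\varepsilon/2,2\varepsilon]$, and $\|W'\|=O(\sqrt{\varepsilon N})$. Given such positions, the matrix
\begin{equation}
Z=\frac{W+W'}{\sqrt{N(v+\varepsilon)}}
\label{eq.Z}
\end{equation}
satisfies the hypotheses above. Since $\varepsilon$ is arbitrary, we obtain in particular
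\begin{equation}
\|W\|\leq(2+o_P(1))\sqrt{Nv}.
\label{eq.norm}
\end{equation}
This argument applies to any graph with conditionally independent edges for which $\max_i|v_i-v|=o_P(1)$.

\subsection{The discrete part}

The next proposition relates $D_N$ to $\nu$. Its second part adapts the known rule for the positions of outliers~\cite{huang} to our kernel matrices.

\begin{proposition}
\label{pr.count}
(i) For every substrate there is a constant $C$ such that $D_N\geq(1-o_P(1))\,\nu(C/\sqrt N)$.

(ii) Suppose that $\nu(y)=O(1/y)$, and put $y_N=|\Delta|^{-1}\sqrt{v/N}$. For every $\varepsilon\in(0,1)$, with high probability,
\[
\nu\big((\omega+\varepsilon)y_N\big)-\varepsilon\sqrt N\leq D_N\leq\nu\big((\omega-\varepsilon)y_N\big)+\varepsilon\sqrt N .
\]
\end{proposition}

\begin{proof}
Let $y$ be a constant multiple of $N^{-1/2}$, and put $r=\nu(y)$. Then $r\to\infty$ by Proposition~\ref{pr.lower}, and $r=o(N)$ because $T$ is Hilbert--Schmidt. Let $u_1,\dots,u_r$ be real orthonormal eigenfunctions for the eigenvalues $\theta_a$ with $|\theta_a|>y$. Their span is invariant under left translations, so $\sum_au_a(g)^2=r$ for every $g$.

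Put $U_{ia}=u_a(g_i)/\sqrt N$ and $\Theta=N\Delta\operatorname{diag}(\theta_a)$. Let $R_{ij}=(f-P_y)(g_i^{-1}g_j)$ for $i\neq j$, and $R_{ii}=0$. Then
\begin{equation}
A=W+U\Theta U^\top+\Delta R+p_2\mathbf 1\mathbf 1^\top-\Big(p_2+\Delta\sum_a\theta_a\Big)I .
\label{eq.dec}
\end{equation}
The fourth term has rank at most one, and the fifth has norm $O(\sqrt r)=o(\sqrt N)$. Furthermore,
\begin{equation}
\mathbb E\|U^\top U-I\|_2^2\leq r^2/N,\qquad \mathbb E\|U^\top RU\|_2^2\leq2r^2 .
\label{eq.mom}
\end{equation}
The first bound is the sum of the variances of the entries. For the second, note that $T[f-P_y]$ annihilates each $u_a$. In an entry of $U^\top RU$, the terms belonging to different pairs $\{i,j\}$ are therefore centred and uncorrelated. Summing their variances over all entries gives at most $2r^2\|f-P_y\|_2^2$.

By Eq.~(\ref{eq.mom}), for any fixed $\varepsilon$ we can change $O_P(r^2/N)=o_P(r)$ singular values of $U$ and obtain a matrix $U'$ with $\|U'^\top U'-I\|\leq\varepsilon$.

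(i) Take $y=C/\sqrt N$ and $\varepsilon=1/2$, and let $B'=U\Theta U^\top+\Delta R$. Then
\[
U^\top B'U=(U^\top U)\Theta(U^\top U)+\Delta U^\top RU .
\]
By Eqs.~(\ref{eq.weyl}) and (\ref{eq.mom}), only $o_P(r)$ eigenvalues of the last term exceed $C|\Delta|\sqrt N/8$ in modulus. In the other two terms we replace $U$ by $U'$, which is a change of rank $o_P(r)$. All the eigenvalues of $(U'^\top U')\Theta(U'^\top U')$ exceed $C|\Delta|\sqrt N/4$ in modulus. Since $\|U'\|^2\leq2$, it follows that
\[
n\big(B';C|\Delta|\sqrt N/16\big)\geq r-o_P(r).
\]
For large $C$, Eqs.~(\ref{eq.norm}) and (\ref{eq.dec}) now give (i).

(ii) Fix a small $\varepsilon$, and take $y=\delta/\sqrt N$ with $\delta$ much smaller, so that $r=O(\sqrt N)$. By Eq.~(\ref{eq.trunc}), $\mathbb E\|R\|_2^2=O(\delta N^{3/2})$. Hence $n(R;\varepsilon\sqrt N)\leq\varepsilon\sqrt N$ except with probability $O(\delta/\varepsilon^3)$. Put
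\[
X=\frac{U'\Theta U'^\top}{\sqrt{N(v+\varepsilon)}} .
\]
Except with probability $O(\delta/\varepsilon^3)+o(1)$, the matrix $A/\sqrt{N(v+\varepsilon)}$ differs from $Z+X$ by a matrix of norm $O(\sqrt\varepsilon)$ plus one of rank at most $2\varepsilon\sqrt N$.

The matrix $X$ depends only on the positions. Write $X=OX_0O^\top$, where $X_0$ is diagonal and $O$ has $r$ orthonormal columns. Let $z=w+w^{-1}$ with $w>1$ fixed. With high probability $z-Z$ is positive definite. By Sylvester's law of inertia, $Z+X$ then has as many eigenvalues above $z$ as $Q^{1/2}X_0Q^{1/2}$ has above $1$, where $Q=O^\top(z-Z)^{-1}O$.

By Eq.~(\ref{eq.iso}), $\|Q-w^{-1}I\|_2^2=O(N^{1/5})$ with high probability. So all but $o(\sqrt N)$ eigenvalues of $Q$ are within $\varepsilon$ of $w^{-1}$. Replace the others by $w^{-1}$ and apply Ostrowski's theorem. Treating $-Z-X$ in the same way, we find
\[
n\big(X;w+O(\varepsilon)\big)-o(\sqrt N)\leq n(Z+X;z)\leq n\big(X;w-O(\varepsilon)\big)+o(\sqrt N).
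\]
We use this with $w=\omega\pm O(\sqrt\varepsilon)$, and apply Ostrowski's theorem once more to $X$. This places $D_N$ between the two numbers $\nu\big((\omega\pm O(\sqrt\varepsilon))y_N\big)\mp3\varepsilon\sqrt N$. These bounds do not involve $\delta$, so letting $\delta\to0$ shows that they hold with high probability. Renaming $\varepsilon$ gives (ii).
\end{proof}

We can now prove Theorem~\ref{th.main}. Suppose first that $y\nu(y)\to\infty$ along a sequence $y\to0$. Along the sizes $N=\lceil C^2/y^2\rceil$, Proposition~\ref{pr.count}(i) gives $D_N/\sqrt N\to\infty$ in probability. By Theorem~\ref{th.class} this proves (c), and it also proves (a) in this case.

Suppose instead that $y\nu(y)$ is bounded. By Proposition~\ref{pr.lower}, it tends to a limit of at least $1/\pi$ along a sequence $y\to0$. For each such $y$ take the least $N$ with $(\omega+\varepsilon')y_N\leq y$. Proposition~\ref{pr.count}(ii), with $\varepsilon'$ small enough, gives (a). Finally, (b) follows from Propositions~\ref{pr.ring} and \ref{pr.count}(ii). \qed

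\subsection{Comparisons}

The ring of Ref.~\cite{RG} corresponds to a single arc of length $\gamma$, for which $|a(j)|=2|\sin\pi j\gamma|$. Thus $m=4/\pi$ for irrational $\gamma$, and $m=(2/n)\cot(\pi/2n)$ if $\gamma$ has denominator $n$ in lowest terms.

The same limit holds when the vertices are equally spaced on the ring, as they are in that article. In that case $B$ is circulant, with eigenvalues $N\Delta\hat f(j)+O(1)$ for $0<|j|\leq N/2$. The proof of Proposition~\ref{pr.count}(ii) then applies with $X$ obtained directly from the eigenvalues of $B$ of modulus above $\delta\sqrt N$.

With random positions, on the other hand, a small cube in a torus of dimension $d\geq2$ falls under Theorem~\ref{th.main}(c). So does every local substrate on a sphere of dimension at least two, since its rotation group has no homomorphism onto $\TT$.

\section{Some examples}
\label{sec:examples}

\subsection{Exceptional sizes}

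The passage to a sequence of sizes in Theorem~\ref{th.main}(a) and (c) cannot be avoided. The reason is that a rapidly oscillating set can imitate a smooth profile over a long range of scales. A similar idea produces indicator functions with large spectral gaps, in the construction of Nazarov and Olevskii as developed in Ref.~\cite{KP}.

\begin{proposition}
Given $p_1,p_2$ and $\omega$, there are a local substrate on $\TT$ and sizes $N_k\to\infty$ such that $D_{N_k}\leq N_k^{1/k}$ with probability larger than $1-1/k$.
\end{proposition}

\begin{proof}
Consider the symmetric sets with $[-\frac1{10},\frac1{10}]\subset S\subset[-\frac25,\frac25]$. Modulo null sets they form a complete metric space for the distance $\|1_S-1_{S'}\|_1$. Let $\mathcal O_k$ consist of those $S$ for which there are $N\geq k$ and $\tau<(\omega+\omega^{-1})\sqrt{v(S)}$ such that
\begin{equation}
n(A;\tau\sqrt N)\leq N^{1/k}
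\label{eq.few}
\end{equation}
with probability larger than $1-1/k$. This set is open, because $v$ and the law of the graph of a given size depend continuously on $S$. By Baire's theorem it suffices to show that $\mathcal O_k$ is dense.

Given $S$, fix $\tau$ strictly between $2\sqrt{v(S)}$ and $(\omega+\omega^{-1})\sqrt{v(S)}$. Approximate $1_S$ closely in $L^1$ by a smooth even function $u$ with values in $[0,1]$, equal to $1$ on the inner interval and to $0$ off the outer one. Consider the graph with edge probabilities $p_2+\Delta u(g_i-g_j)$.

Truncating the Fourier series of $u$ shows that the conditional mean of this graph is a matrix of rank at most $N^{1/k}$ plus one of bounded norm. By Section~\ref{sec:noise}, its noise has norm below $\tau'\sqrt N$ with high probability, for some $\tau'<\tau$. We can therefore fix $N\geq k$ for which Eq.~(\ref{eq.few}) fails with probability less than $1/(3k)$.

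Now cut $[0,\frac12]$ into $5M$ equal cells. Keep each cell independently, with probability equal to the mean of $u$ on it, and reflect to obtain a random symmetric set $S'$. As $M\to\infty$, the distances between the $N$ vertices fall in different cells with probability tending to one. Hence the law of the graph, averaged over $S'$, tends to the law defined by $u$. Also $\mathbb E\|1_{S'}-1_S\|_1\to\|u-1_S\|_1$. By Markov's inequality, some realization of $S'$ is close to $S$ and belongs to $\mathcal O_k$.
\end{proof}

\subsection{Nonuniform positions}

Connectedness is clearly needed, since a finite group gives a block matrix. The uniform distribution is needed too, even if every vertex keeps the same expected degree.

\begin{proposition}
For every $\varepsilon>0$ there is a probability measure on $\TT$, with full support and no atoms, that gives mass $1/2$ to every half circle and has the following property. If the vertices are drawn from it and $S=(-\frac14,\frac14)$, then $D_N\leq N^\varepsilon$ with high probability.
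\end{proposition}

\begin{proof}
Write a point as $(a+t)/4$, with $a$ uniform in $\{0,1,2,3\}$ and $t\in[0,1)$. Given $a$, let the binary digits of $t$ be independent. Each equals $1$ with probability $s$ if $a$ is even, and with probability $1-s$ if $a$ is odd, where $s>0$ is small. This measure has full support, has no atoms, and is invariant under a half turn. Every half circle therefore has mass $1/2$, and Eq.~(\ref{eq.norm}) holds with $\gamma=1/2$.

Points in the same quarter are neighbours, and points in opposite quarters are not. For points in adjacent quarters, the relation is decided by which value of $t$ is larger. Two such points share their first $k$ digits with probability $(2s(1-s))^k$.

Take $k=\lceil\frac\varepsilon2\log_2N\rceil$, and $s$ so small that this probability is at most $N^{-3}$. With high probability, the relation between any two vertices is then determined by their quarters and their first $k$ digits. So $B+p_1I$ has rank at most $2^{k+2}$, which is at most $N^\varepsilon$ for large $N$. Eqs.~(\ref{eq.weyl}) and (\ref{eq.norm}) complete the proof.
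\end{proof}

\section{Conclusions}
\label{sec:conclu}

The order $\sqrt N$ of the discrete spectrum of the ring cannot be improved, for all large sizes, by any invariant substrate on a compact connected Lie group with uniformly placed vertices. The smallest constant is $|p_1-p_2|/(\pi\omega\sqrt v)$, and it belongs to the half ring. Among local substrates only rings attain this order at all. In this respect the spectrum described in Ref.~\cite{RG} is an extreme case.

Two questions are not settled here. The lower bound holds for every measurable neighbourhood, but our classification uses locality, and we have not removed that assumption. We have also not determined how fast the discrete part must grow when the substrate is not a ring, for instance when the group is semisimple.

\section*{Appendix}

Here we prove Lemma~\ref{le.tail}. On the circle the estimate is essentially known. It follows from the method of Ref.~\cite{SW} and from Poltoratski's description of the large values of Cauchy integrals~\cite{poltoratski}. We give a direct argument.

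Let $f$ be an indicator function on $\TT$ that is not almost everywhere constant on an open arc $I$. Let $F$ be the holomorphic function in the unit disc whose real part is the Poisson integral of $f$, with $\operatorname{Im}F(0)=0$. Its boundary values are $f+i\tilde f$, and $0<\operatorname{Re}F<1$ inside the disc. The two functions
\[
e^{i\pi F},\qquad -e^{-i\pi F}
\]
have positive imaginary parts, which are the Poisson integrals of two finite measures.

Suppose that both measures vanish on $I$. By the Herglotz formula both functions then continue analytically across $I$. So the boundary value $e^{i\pi F}=(-1)^fe^{-\pi\tilde f}$ is continuous, real and nonzero on $I$. Its sign is constant, contrary to the assumption on $f$.

Hence one of the two functions, say $h$, has a measure $\mu$ with $\mu(I)>0$. Its boundary values are real, and $|h|>e^{\pi\lambda}$ implies $|\tilde f|>\lambda$.

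For $\varepsilon>0$ the function $h_\varepsilon=(h^{-1}-i\varepsilon)^{-1}$ is bounded and has positive imaginary part. It satisfies $|h_\varepsilon(0)|\leq|h(0)|=1$, and it tends to $h$ inside the disc as $\varepsilon\to0$. The boundary values
\begin{equation}
w_\varepsilon=\operatorname{Im}h_\varepsilon=\frac{\varepsilon h^2}{1+\varepsilon^2h^2}
\end{equation}
therefore have integral at most $1$ and converge weakly to $\mu$. In particular, $\liminf_{\varepsilon\to0}\int_Iw_\varepsilon\geq\mu(I)$.

Taking $\varepsilon=1/s$ shows that $|\{|h|>s\}|\leq2/s$ for every $s>0$. Thus, for any $a>0$,
\begin{equation}
\int_{|h|\leq a/\varepsilon}w_\varepsilon\leq\varepsilon\int_0^{a/\varepsilon}2s\cdot\frac2s\,ds=4a .
\end{equation}
Choose $a=\mu(I)/16$. Since $w_\varepsilon\leq1/\varepsilon$, for small $\varepsilon$ we obtain
\[
|I\cap\{|h|>a/\varepsilon\}|\geq\varepsilon\mu(I)/2 .
\]
With $a/\varepsilon=e^{\pi\lambda}$ this yields
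\begin{equation}
\liminf_{\lambda\to\infty}e^{\pi\lambda}\,|\{t\in I:|\tilde f(t)|>\lambda\}|>0 .
\label{eq.circle}
\end{equation}

We now pass to $G$. Every element of its Lie algebra is tangent to a torus, so the Lie algebra has a basis of generators of circle subgroups $c_1,\dots,c_n$. Suppose that for every $i$ and almost every $g$, the function $t\mapsto f(gc_i(t))$ is almost everywhere constant on each arc contained in $\{t:gc_i(t)\in U\}$. Then all the first derivatives of $f$ vanish on $U$ as distributions. So $f$ is almost everywhere constant on $U$, which is excluded.

For some $i$, then, Eq.~(\ref{eq.circle}) applies to $t\mapsto f(gc_i(t))$ on such an arc, for a set of $g$ of positive measure. By invariance of the Haar measure,
\[
|\{g\in U:|\tilde f(g)|>\lambda\}|=\int_G\big|\{t:gc_i(t)\in U,\ |\tilde f(gc_i(t))|>\lambda\}\big|\,dg .
\]
Multiplying by $e^{\pi\lambda}$ and applying Fatou's lemma proves Lemma~\ref{le.tail}. \qed

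\end{document}
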